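# Limits to the Stability of Symmetrization over Proper Permutation Groups

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $\mathscr P=\{F_0,\dots,F_m\}$, $m\ge1$, be a fixed class of distinct probability measures. For $\theta\in\{0,\dots,m\}^N$ and a group $G$ of permutations of the $N$ coordinates, let $F_\theta^G$ be the symmetrization over $G$ of $F_\theta=\times_x F_{\theta(x)}$. Let $\Delta(G)$ be the largest total variation distance between $F_\theta^G$ and $F_{\theta'}^G$, over all $\theta,\theta'$ that differ in one coordinate. Hannan and Huang (1972) obtained the rate $N^{-1/2}$ for such distances when $G$ is the symmetric group $S_N$. We study how far the group can be reduced.

Suppose first that the $F_i$ are mutually absolutely continuous and that their likelihood ratios have finite third moments. Let $D_{ij}(s)$ be the Rényi divergence of order $s$ of $F_i$ from $F_j$, let $D(s)=\max_{i\ne j}D_{ij}(s)$, and put

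$$\alpha(R)=\max_{1\le s\le2}\Big(1-\frac1s\Big)\Big(1-\frac{D(s)}R\Big),\qquad \alpha'(R)=\min_{i\ne j}\max_{1\le s\le2}\Big(1-\frac1s\Big)\Big(1-\frac{D_{ij}(s)}R\Big).$$

For large $N$ and every $R>0$,

$$c(\log N)^{-3/2}N^{-\alpha'(R)}\le\min_{|G|\le e^{RN}}\Delta(G)\le C(\log N)^{1/2}N^{-\alpha(R)}.\tag{T 2}$$

Both exponents are below $\frac12$, and both are positive exactly when $R$ exceeds the Kullback–Leibler diameter $D(1)$. They agree for all large $R$. They agree for every $R$ if one pair attains $D(s)$ throughout $[1,2]$, as in normal location families. For large fixed $K$ and $N\to\infty$, the least order of a group with $\Delta(G)\le KN^{-1/2}$ is

$$(N!)^{1/\beta},\qquad \beta=2\log K/D(2)+O(\log\log K).\tag{T 3}$$

If instead $m=1$ and $F_1\not\ll F_0$, then for large $N$

$$\Delta(G)\ge c/\log N\quad\text{unless $G$ is $S_N$ or the alternating group $A_N$}.\tag{T 4}$$

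This holds even when both multiplicities are required to exceed a suitable fixed fraction of $N$.

**1. Introduction.** Section 2 fixes notation and states the published results that we use. Section 3 bounds the distance for a group that contains enough three-cycles of sets of coordinates.

Section 4 contains the central result, Theorem 1, which applies to every permutation group, transitive or not. Under the moment assumption, either $\Delta(G)\ge c/\log N$, or the coordinates can be arranged in arrays of short columns on which $G$ induces independent alternating groups. In the second case $\Delta(G)$ is bounded above and below in terms of the shapes of the arrays. Section 5 deduces (T 2), (T 3) and (T 4) as Theorems 2, 3 and 4.

Qualitative stability for $S_N$ was used in compound decision theory by Hannan and Robbins (1955). Hannan and Huang (1972) introduce symmetrization for a general finite group, but prove their bounds for $S_N$. For two non-orthogonal factors with multiplicities proportional to $N$, their Theorem 1 gives $O(N^{-1/2})$. Our Theorem 4 shows that, in this generality and for large $N$, their theorem extends to no other group except $A_N$, whatever constant is allowed. Their own three-point example is a counterexample for all the remaining groups. Theorems 2 and 3 show what domination makes possible.

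Later work on $S_N$ allows many distinct factors; see Han and Niles-Weed (2024) and, in the language of privacy, Feldman, McMillan and Talwar (2021) and Takagi and Liew (2026). Ghazi et al. (2023) and Balle, Bell and Gascón (2023) analyze particular nonuniform random permutations. I know of no earlier lower bound that covers all subgroups and depends on their structure or order.

The closest results in group theory concern colorings observed without noise. Babai and Pyber (1994) relate the number of orbits on subsets to large alternating composition factors. Duyan, Halasi and Maróti (2018) show that the distinguishing number of a transitive group is of order $|G|^{1/N}$. Our use of blocks and diagonally linked alternating groups follows that literature, and one step rests on a theorem of Babai (2016). Shuffled strings of logarithmic length occur in Shomorony and Heckel (2019). The form of $\alpha$ resembles the soft covering exponent of Yagli and Cuff (2019).

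Two questions are not settled here. One is whether the minimum in (T 2) stays away from zero when $R<D(1)$. The other is the exact exponent when $\alpha(R)<\alpha'(R)$.

**2. Symmetrization over a group; notation and tools.** Write $\Omega=\{1,\dots,N\}$, $P(f)=\int f\,dP$ and $\|\tau\|=\sup_E|\tau(E)|$. If $X=(X_x)_{x\in\Omega}$ has law $P$, let $gP$ be the law of the vector $Y$ with $Y_{gx}=X_x$. Let $P^G$ be the average of $gP$ over $g\in G$. Then $gF_\theta=F_{\theta\circ g^{-1}}$, and

$$(gP)^G=P^G\quad(g\in G),\qquad \|P^G-Q^G\|\le\|P-Q\|.\tag{1}$$

Suppose $P$ and $Q$ are products of mixtures of the $F_i$ and differ in at most $b$ factors. Convexity and the triangle inequality give

$$\|P^G-Q^G\|\le b\,\Delta(G).\tag{2}$$

Except in Theorem 4 and the remark after it, we assume:

**(M)** The $F_i$ are mutually absolutely continuous, and $f_{ij}=dF_i/dF_j$ satisfies $F_j(f_{ij}^3)<\infty$.

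The positive constants $c,C$ depend only on $\mathscr P$ and may change from line to line. Throughout, $N$ exceeds a threshold that depends only on $\mathscr P$.

For $i\neq j$ put

$$\Lambda_{ij}(s)=\log F_j(f_{ij}^s),\qquad I_{ij}(s)=s\Lambda_{ij}'(s)-\Lambda_{ij}(s).$$

The function $\Lambda_{ij}$ is smooth and strictly convex on $(0,3)$, and vanishes at $0$ and $1$. Hence $D_{ij}(s)=\Lambda_{ij}(s)/(s-1)$, with $D_{ij}(1)=\Lambda'_{ij}(1)$, is positive, continuous and increasing on $[1,2]$. Also $I_{ij}$ is increasing, and

$$\frac d{ds}\,\frac{(s-1)\rho-\Lambda_{ij}(s)}s=\frac{\rho-I_{ij}(s)}{s^2}.\tag{3}$$

Define

$$\psi_{ij}(b,k)=\min_{1\le s\le2}\big(e^{bD_{ij}(s)}/k\big)^{1-1/s},\qquad \psi(b,k)=\min_{1\le s\le2}\big(e^{bD(s)}/k\big)^{1-1/s}.$$

Let $d=\min_{i\ne j}\|F_i-F_j\|$. Let $\kappa>0$ be the mutual information between a fair bit $\Theta$ and one observation from $F_\Theta$. Set

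$$L=\lceil(96d^{-2}+3\kappa^{-1})\log N\rceil.$$

We use three probability inequalities. For independent centered $Z_t$ and $1\le s\le2$, von Bahr and Esseen (1965) proved

$$E\Big|\sum Z_t\Big|^s\le2\sum E|Z_t|^s.\tag{4}$$

Next, let $Z$ be binomial $(n,q)$ and let $\xi_p$ be an independent Bernoulli $(p)$ variable. Then $\Pr(Z+\xi_p>t)=\Pr(Z>t)+p\Pr(Z=t)$. Chebyshev's inequality gives a $t$ with $\Pr(Z=t)\ge\frac34(1+4\sqrt{nq})^{-1}$. Therefore

$$\|\mathcal L(Z+\xi_p)-\mathcal L(Z+\xi_{p'})\|\ge\frac{|p-p'|}{6\sqrt{1+nq}}.\tag{5}$$

A *block* of $G$ is a nonempty $U\subset\Omega$ whose translates $gU$ are pairwise equal or disjoint. It need not lie in one orbit. Its setwise stabilizer is $G_U$. For $i\ne j$, an affine function of a suitable indicator gives a function $h_{ij}$ with $F_i(h_{ij})=1$, $F_j(h_{ij})=0$ and range of length at most $1/d$. A block has at most $N$ translates, and $2e^{-Ld^2/32}\le2N^{-3}$. Hoeffding's inequality thus gives:

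**(H)** Let the coordinates be independent and let $U$ be a block with $|U|\ge L$. With probability at least $1-2N^{-2}$, the average of $h_{ij}$ over every translate of $U$ differs from its expectation by less than $\frac18$.

Finally, we need four results on permutation groups. The cited proofs of the first and third use the classification of finite simple groups.

**(G1)** (Maróti (2002), Corollary 1.1.) A primitive subgroup of $S_k$ that does not contain $A_k$ has order less than $50k^{\sqrt k}$.

**(G2)** (Jordan–Liebeck; Dixon and Mortimer (1996), Theorem 5.2A.) Let $k\ge10$ and $1\le r\le k/4$. A subgroup of $A_k$ of index less than $\binom kr$ preserves some set $Z$ with $|Z|<r$ and contains the alternating group on the complement of $Z$.

**(G3)** (Babai (2016), Theorem 1.3.1(a).) Let $H$ be a permutation group with no orbit longer than $n$. Let $\varphi:H\to S_k$ be a homomorphism whose image contains $A_k$, where $k>\max(8,2+\log_2n)$. Call a point *unaffected* if the image of its stabilizer contains $A_k$. Then the image of the pointwise stabilizer of all unaffected points contains $A_k$.

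**(G4)** (Scott (1980), p. 328.) Let $H$ be a subgroup of a finite direct product of nonabelian finite simple groups, and suppose it projects onto each factor. Then the factors fall into classes such that $H$ is the direct product of its projections to the classes. Each of these projections maps isomorphically onto every factor in its class.

**3. Three-cycles of columns; an upper bound.** The permutations in the next lemma may rearrange points arbitrarily inside the sets that they move. This freedom is needed in Section 4.

**Lemma 1.** *Let $B_0,\dots,B_{k-1}$, $k\ge4$, be disjoint sets of $b$ coordinates. Suppose that, for all distinct $t,u\ge1$, some $\gamma_{tu}\in G$ carries $B_0\to B_t\to B_u\to B_0$ and fixes every point outside these three sets. If $\theta$ and $\theta'$ agree off $B_0$, then*

$$\|F_\theta^G-F_{\theta'}^G\|\le8\psi(b,k).$$

**Proof.** Put $n=\lfloor(k-1)/2\rfloor\ge k/4$, and let AV denote the average over $1\le t\le n<u\le2n$. Let $\eta_{tu}$ equal $\theta'\circ\gamma_{tu}$ on $B_u$ and $\theta$ elsewhere. Then $\eta'_{tu}=\eta_{tu}\circ\gamma_{tu}^{-1}$ agrees with $\theta'$ off $B_t\cup B_u$. By (1), $F_{\eta_{tu}}$ and $F_{\eta'_{tu}}$ have the same symmetrization, and so

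$$\|F_\theta^G-F_{\theta'}^G\|\le\|F_\theta-\mathrm{AV}F_{\eta_{tu}}\|+\|F_{\theta'}-\mathrm{AV}F_{\eta'_{tu}}\|.\tag{6}$$

Write

$$dF_{\eta_{tu}}/dF_\theta=1+\xi_{tu},\qquad dF_{\eta'_{tu}}/dF_{\theta'}=(1+\zeta_{tu})(1+\chi_{tu}).$$

Here $\zeta_{tu}$ depends only on the coordinates in $B_t$, and $\xi_{tu},\chi_{tu}$ only on those in $B_u$. Each is a likelihood ratio of $b$ coordinates minus one, and so is centered under the corresponding denominator.

Fix $s\in(1,2]$. Since $|y-1|^s\le y^s+1$ for $y\ge0$, each of these variables has $s$th absolute moment at most $v=2e^{(s-1)bD(s)}$. Put

$$\varepsilon=(2n^{1-s}v)^{1/s}\le4\big(e^{bD(s)}/k\big)^{1-1/s}.$$

Apply (4) in the index of the set on which the variable depends, and the triangle inequality in the other index. This bounds the $L_s$-norms of $\mathrm{AV}\xi_{tu}$, $\mathrm{AV}\zeta_{tu}$ and $\mathrm{AV}\chi_{tu}$ by $\varepsilon$.

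For the product term, apply (4) in $u$ conditionally on the coordinates in $B_1,\dots,B_n$. Then apply it in $t$ conditionally on those in $B_u$. This gives $E|\sum\zeta_{tu}\chi_{tu}|^s\le4n^2v^2$, so $\mathrm{AV}\zeta_{tu}\chi_{tu}$ has $L_s$-norm at most $\varepsilon^2$.

The left side of (6) is therefore at most $\min\{1,(3\varepsilon+\varepsilon^2)/2\}\le2\varepsilon$. Minimizing over $s$ proves the lemma. ∎

In particular, $\Delta(S_N)\le8e^{D(2)/2}N^{-1/2}$. Under (M), then, the full group has the Hannan–Huang rate for all multiplicities.

**4. Arbitrary permutation groups.** A *frame* for $G$ is a partition of $\Omega$ into *arrays*, together with a partition of the $u$th array into $k_u$ *columns* of a common size $b_u$, such that:

(i) $b_u<L$ and $k_u>4L$ for every $u$;

(ii) $G$ permutes the arrays and permutes the columns;

(iii) every permutation of the columns that preserves each array, and is even on each array, is induced by an element of $G$.

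Since $k!/2\ge(k/e)^k$, a group with a frame satisfies

$$\log|G|\ge\sum_uk_u(\log k_u-1).\tag{7}$$

**Theorem 1.** *Assume* (M), *let $N$ be large, and let $G$ be any subgroup of $S_N$. If $G$ has no frame, then $\Delta(G)\ge c/\log N$. If $G$ has a frame, then*

$$c\max_u\max_{i\ne j}\,b_u^{-3/2}\psi_{ij}(b_u,k_u)\le\Delta(G)\le8\max_u\psi(b_u,k_u).\tag{8}$$

When one pair attains $D(s)$ throughout $[1,2]$, the two sides of (8) differ by a factor of at most $C(\log N)^{3/2}$.

**Proof.** We first establish three lower bounds. Lemma 2 recovers the positions of two large blocks from the symmetrized sample. Lemma 3 recovers one array and tests for an unusual column in it. Lemma 4 shows that a stable group must induce many permutations on any invariant family of small sets. Lemmas 2 and 4, with (G1)–(G4), then produce a frame, and Lemmas 1 and 3 give (8).

**Lemma 2.** *Let $U$ and $W$ be blocks, possibly overlapping or equal, each with at least $L$ points. If a nonempty set $T$ is invariant under $G_U\cap G_W$, then $\Delta(G)\ge d/(7|T|^{1/2})$.*

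**Proof.** We may assume that $T$ is a single orbit of $G_U\cap G_W$. The function $p=\frac23 1_W+\frac13 1_U$ is then constant on $T$. Fix $x_0\in T$, and give each coordinate $x\ne x_0$ the law $(1-p(x))F_0+p(x)F_1$. Let $P$ and $Q$ be the two products obtained by giving $x_0$ the laws $F_0$ and $F_1$.

Let $Y$ have law $gP$ or $gQ$. Except at one point $y$,

$$Eh_{10}(Y_y)=\tfrac23 1_{gW}(y)+\tfrac13 1_{gU}(y).\tag{9}$$

The exceptional point changes an average over a translate of $U$ or $W$ by at most $1/L\le1/24$. By (H), with probability at least $1-4N^{-2}$, every such average of $h_{10}(Y_y)$ differs by less than $\frac16$ from the corresponding average of the right side of (9).

On this event, $gW$ is the only translate of $W$ with average above $\frac12$. After $\frac23 1_{gW}$ is subtracted, $gU$ is the only translate of $U$ with average above $\frac16$. This decoding rule does not depend on $g$. The pair $(gU,gW)$ determines the coset $g(G_U\cap G_W)$, and hence the set $gT$.

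Choose $E$ with $F_1(E)-F_0(E)\ge d$, and count the observations on the decoded set that fall in $E$. When the decoding is correct, this count equals $\#\{x\in T:X_x\in E\}$. By (2) and (5),

$$\Delta(G)\ge d/(6|T|^{1/2})-8N^{-2}.$$

Since $|T|\le N$, the lemma follows. ∎

**Lemma 3.** *Let $U$ be a block with $|U|\ge L$, partitioned into $k\ge2$ sets of size $b$ that are permuted by $G_U$. Then $\Delta(G)\ge cb^{-3/2}\psi_{ij}(b,k)$ for all $i\ne j$.*

**Proof.** Let $\theta$ equal $j$ on $U$ and $i$ elsewhere. Obtain $\theta'$ by changing one of the $k$ sets to $i$. Under $gF_\theta$ or $gF_{\theta'}$, the expected average of $h_{ij}$ is at most $\frac12$ on $gU$ and equals $1$ on every other translate. By (H), we can recover $gU$ with probability at least $1-2N^{-2}$. This also determines the partition of $gU$ into the images of the $k$ sets.

Let $E$ be a symmetric event in $b$ observations, and put $p=F_i^b(E)$ and $q=F_j^b(E)$. Count the parts of $gU$ on which $E$ occurs. By (2) and (5),

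$$b\,\Delta(G)\ge\frac{p-q}{6\sqrt{1+kq}}-4N^{-2}.\tag{10}$$

Since $b^{-1/2}\psi_{ij}(b,k)\ge(bk)^{-1/2}\ge N^{-1/2}$, it is enough to find $E$ with

$$(p-q)(1+kq)^{-1/2}\ge cb^{-1/2}\psi_{ij}(b,k).\tag{11}$$

Drop the subscripts $i,j$ from $f,\Lambda,I$, and let $\ell=\sum_{t=1}^b\log f(x_t)$. For $s\in[1,2]$, define the tilted law $dQ_s=f^se^{-\Lambda(s)}dF_j$. Under $Q_s$, the variable $\log f$ has mean $\Lambda'(s)>0$. By (M), its variance and third absolute central moment are bounded away from $0$ and $\infty$, uniformly in $s$. The Berry–Esseen theorem therefore gives constants $w$ and $b_0$ such that

$$E=\{1\le\ell-b\Lambda'(s)\le w\}\quad\text{has}\quad Q_s^b(E)\ge b^{-1/2}$$

for all $b\ge b_0$ and all $s\in[1,2]$. Here $w$ is chosen first, large enough for the normal probability to exceed the approximation error by $b^{-1/2}$.

On $E$ we have $\ell\ge1$, so $p-q\ge p/2$. Changing measure gives

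$$q\le e^{-bI(s)},\qquad p\ge b^{-1/2}e^{-w}e^{b(\Lambda'(s)-I(s))}.$$

With $\rho=b^{-1}\log k$, the left side of (11) is thus at least

$$cb^{-1/2}\exp\big\{b\big[\Lambda'(s)-I(s)-\tfrac12(\rho-I(s))^+\big]\big\}.$$

Take $s=1$ if $\rho<I(1)$, take $s=2$ if $\rho>I(2)$, and otherwise solve $I(s)=\rho$. In all three cases the square bracket equals $[\Lambda(s)-(s-1)\rho]/s$. The exponential is then $(e^{bD_{ij}(s)}/k)^{1-1/s}\ge\psi_{ij}(b,k)$, which proves (11) for $b\ge b_0$.

For $b<b_0$ take $E=\{\ell>0\}$. Then $p-q\ge d$ and $\psi_{ij}(b,k)\le Ck^{-1/2}$, so (11) holds again. ∎

**Lemma 4.** *If $G$ permutes a family of $n$ disjoint sets of size $b$ and induces $J$ permutations of this family, then $b\,\Delta(G)\ge\kappa-n^{-1}\log J$.*

**Proof.** Attach independent fair bits $\Theta_B$ to the sets $B$. Let $\theta$ equal $\Theta_B$ on $B$, and $0$ outside the family. Draw $X$ from $F_\theta$, and obtain $Y$ by applying an independent uniform $g\in G$. Let $\pi$ be the permutation that $g$ induces on the family.

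The variables $Z_B=Y_{\min gB}$ are functions of $(Y,\pi)$. Given $\Theta$ and $g$, they are independent with laws $F_{\Theta_B}$. Write $\mathrm{I}$ for mutual information. The chain rule and the independence of the bits give

$$n\kappa=\mathrm I(\Theta;Z)\le\mathrm I(\Theta;Y)+\log J\le\sum_B\mathrm I\big(\Theta_B;Y\mid(\Theta_{B'})_{B'\ne B}\big)+\log J.$$

Two laws at distance $\varepsilon$ share a common part of mass $1-\varepsilon$. They can therefore be generated from an observation that reveals the bit with probability $\varepsilon$ and otherwise erases it. By (2), each summand is at most $b\,\Delta(G)\log2$, which proves the lemma. ∎

**Completion of proof of Theorem 1.** Suppose that

$$\Delta(G)<L^{-1}\min(d/14,\kappa/3).\tag{12}$$

We construct a frame. By Lemma 2:

**(\*)** If $U$ and $W$ are blocks with at least $L$ points each, then every nonempty set invariant under $G_U\cap G_W$ has more than $4L^2$ points.

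*Step 1: an alternating group in each orbit.* Let $O$ be an orbit of $G$. Taking $U=W=\Omega$ in (\*) gives $|O|>4L^2$. Choose a block $B\subset O$ that is maximal among those with fewer than $L$ points. Choose a block $U\subset O$ that is minimal among those properly containing $B$. Then $|U|\ge L$, so (\*) gives $|U|>4L^2$.

Call the translates of $B$ *cells* and the translates of $U$ *clusters*. A cluster consists of $k=|U|/|B|>4L$ cells. By minimality, $G_U$ induces a primitive group $\Pi$ on the cells of $U$.

If $O$ has $r$ clusters, then $G$ induces at most $r!\,|\Pi|^r$ permutations of its $rk$ cells. Lemma 4 and (12) give

$$\kappa/3>\kappa-(\log N+\log|\Pi|)/k.$$

Since $(\log N)/k<\kappa/3$, it follows that $|\Pi|>e^{\kappa k/3}$. Because $k>\log N$ is large, (G1) shows that $\Pi\supset A_k$.

*Step 2: the alternating groups survive when all clusters are fixed.* Carry out Step 1 in every orbit. Let $\mathscr U$ be the set of all clusters, and let $\Gamma\triangleleft G$ be the subgroup that preserves each of them. Fix $U\in\mathscr U$ with $k$ cells, and let $\varphi:G_U\to S_k$ be the action on these cells.

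For $W\in\mathscr U$ put $H=\varphi(G_U\cap G_W)$. Since $W$ has at most $N$ translates,

$$[A_k:H\cap A_k]\le N<4^L\le\binom kL.$$

By (G2), $H\cap A_k$ preserves a set $Z$ of fewer than $L$ cells and contains the alternating group on the remaining cells. Those remaining cells form its only orbit of length above $k/2$. As $H\cap A_k$ is normal in $H$, the group $H$ also preserves $Z$. The cells of $Z$ cover fewer than $L^2$ points, so (\*) forces $Z$ to be empty. Thus $H\supset A_k$.

Now let $G_U$ act on the disjoint union of $\Omega$ and $\mathscr U$. No orbit is longer than $N$, and we have just shown that every point of $\mathscr U$ is unaffected. Since $k>4L>\max(8,2+\log_2N)$, (G3) yields $\varphi(\Gamma)\supset A_k$.

*Step 3: the frame.* The commutator subgroup $\Gamma'$ is normal in $G$ and induces exactly the alternating group on the cells of each cluster. Apply (G4) to its action on all the cells. The clusters fall into classes, the clusters of one class have the same number $k$ of cells, and $\Gamma'$ acts on different classes independently.

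For $k\ge7$, every automorphism of $A_k$ is a conjugation by an element of $S_k$. We can therefore number the cells in each cluster of a class so that every element of $\Gamma'$ permutes the numbers identically in all these clusters. Define an array to be the union of a class. Define a column to be the union of the equally numbered cells in a class. The columns of one array have equal size, and (iii) holds.

Two cells lie in the same column exactly when they have the same stabilizer in $\Gamma'$. By normality, $G$ permutes the columns. It also permutes the arrays, which correspond to the orbits of $\Gamma'$ on columns. This is (ii).

Finally, let $W$ be a column and $U$ a cluster in its array. Then $U\cap W$ is a single cell and is invariant under $G_U\cap G_W$. By (\*), $|W|<L$, which gives (i). The first assertion of the theorem is proved.

*Step 4: the bounds.* Now let $G$ have any frame. The lower bound in (8) is Lemma 3 applied to the arrays. For the upper bound we verify the hypothesis of Lemma 1 by the classical commutator construction of three-cycles.

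Take a prime $p$ with $L\le p\le2L$. Let $B_0,B',B''$ be distinct columns of one array. The array has more than $2p$ columns, so there are two $p$-cycles of its columns that have only $B_0$ in common and send it to $B'$ and $B''$ respectively.

These cycles are even. By (iii), lift their inverses to $G$, and raise the lifts to the power $(p-1)!\equiv-1\pmod p$. The resulting elements $g,h$ induce the two cycles. Each fixes pointwise every column outside its cycle, because all columns have fewer than $p$ points. Their supports thus meet exactly in $B_0$.

It follows that $ghg^{-1}h^{-1}$ carries $B_0\to B'\to B''\to B_0$ and fixes every other point. Apply Lemma 1 with $B_0$ the column that contains the altered coordinate. This gives the upper bound in (8). ∎

**5. How small the group can be.** The upper bounds in this section come from one family of groups. Given $b\ge1$ with $N\ge8b(b+1)$, choose $k'\equiv N\pmod b$ with

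$$N/(2b+2)\le k'<N/(2b+2)+b.$$

Then $N=bk+(b+1)k'$ for an integer $k$, and $k,k'\ge N/(4b)\ge4$. Split $\Omega$ into $k$ ordered $b$-tuples and $k'$ ordered $(b+1)$-tuples. Let $G_b\cong S_k\times S_{k'}$ permute tuples of equal length while preserving their internal order. Since $b(k+k')\le N$, counting and Lemma 1 give

$$|G_b|\le(k+k')!\le(N!)^{1/b},\qquad \Delta(G_b)\le8\,\psi\big(b+1,N/(4b)\big).\tag{13}$$

**Theorem 2.** *Assume* (M). *Then* (T 2) *holds for all large $N$, uniformly in $R>0$. If $R\le D(1)$, then $\alpha(R)=\alpha'(R)=0$. If $R>D(1)$, then*

$$0<\alpha(R)\le\alpha'(R)\le\tfrac12\big(1-D(1)/R\big).$$

*For all sufficiently large $R$, both exponents equal $\frac12(1-D(2)/R)$. If one pair attains $D(s)$ for every $s\in[1,2]$, they are equal for every $R$.*

**Proof.** Let $|G|\le e^{RN}$. If $G$ has no frame, Theorem 1 already gives the lower bound. Otherwise (7) and $N=\sum b_uk_u$ show that some array has $\log k-1\le Rb$. Let $(i,j)$ attain the minimum that defines $\alpha'(R)$, and write $\lambda=1-1/s$. For every $s\in[1,2]$,

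$$\lambda\big(bD_{ij}(s)-\log k\big)\ge-\lambda\big(1-D_{ij}(s)/R\big)(\log k-1)-\lambda\ge-\alpha'(R)\log N-\tfrac12.$$

Hence $\psi_{ij}(b,k)\ge e^{-1/2}N^{-\alpha'(R)}$. The lower bound follows from (8) and $b<L$.

If $R\le D(1)$, the upper bound is trivial. Otherwise take $b=\lceil(\log N)/R\rceil\le C\log N$ in (13). Then $|G_b|\le N^{N/b}\le e^{RN}$, and for every $s\in[1,2]$,

$$\Delta(G_b)\le8\big(4b\,e^{(b+1)D(s)}/N\big)^{\lambda}\le16e^{D(2)}b^{1/2}N^{-\lambda(1-D(s)/R)}.$$

This proves (T 2).

The stated inequalities between the exponents, and their equality when one pair is always extremal, follow from the definitions and from the continuity and monotonicity of the $D_{ij}$. Finally, let $(i,j)$ attain $D(2)$ and let $R\ge I_{ij}(2)$. By (3), the maximum for this pair occurs at $s=2$. Thus $\alpha'(R)\le\frac12(1-D(2)/R)\le\alpha(R)$. ∎

**Example.** Let $F_0$ and $F_1$ be normal with variance $1$ and means $-1$ and $1$. Then $D_{01}(s)=D_{10}(s)=2s$. Up to logarithmic factors, the best rate among groups of order at most $e^{RN}$ is $N^{-\alpha(R)}$, where

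$$\alpha(R)=\begin{cases}0,&R\le2,\\ \big(1-\sqrt{2/R}\big)^2,&2\le R\le8,\\ \tfrac12-2/R,&R\ge8.\end{cases}$$

**Remark 1.** The lower bound depends on closure under composition. A standard soft covering argument (cf. Han and Verdú (1993)) shows that far fewer permutations suffice without it.

Let $Q$ be the uniform mixture of the $F_i$, and put $R_1=\max_iF_i(\log dF_i/dQ)$. Then $R_1<\log(m+1)$, and convexity gives $R_1<D(1)$. Fix $R>R_2>R_1$ and draw $J=\lfloor e^{RN}\rfloor$ independent uniform permutations. For $s>1$ close to $1$, every density $dF_\theta/dQ^N$ has $s$th moment at most $e^{(s-1)R_2N}$.

By (4), the average of $gF_\theta$ over the $J$ permutations has expected distance at most $4(e^{R_2N}/J)^{1-1/s}$ from $F_\theta^{S_N}$. By the bounded differences inequality, this distance exceeds its mean by $J^{-1/3}$ with probability at most $\exp(-2J^{1/3})$. Hence, for large $N$, one list of permutations works for all $(m+1)^N$ choices of $\theta$. In the Example, a list of $2^N$ permutations achieves $O(N^{-1/2})$, while groups of order at most $e^{2N}$ achieve no power rate at all.

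By Theorem 2, the full rate is out of reach for groups of exponential order. The next theorem identifies the groups that attain it.

**Theorem 3.** *Assume* (M).

(a) *A sequence of subgroups $H_N\subset S_N$ has $\Delta(H_N)=O(N^{-1/2})$ if and only if, for some $\varepsilon>0$ and all large $N$, the group $H_N$ has a frame in which every array has at least $\varepsilon N$ columns.*

(b) *For sufficiently large fixed $K$, let $M_N(K)$ be the least order of a subgroup with $\Delta(G)\le KN^{-1/2}$. As $N\to\infty$, every limit point of $\log N!/\log M_N(K)$ lies within $C\log\log K$ of $2\log K/D(2)$.*

**Proof.** If every $k_u\ge\varepsilon N$, then every $b_u\le1/\varepsilon$. The upper bound in (8), with $s=2$, gives sufficiency in (a).

Conversely, let $\Delta(G)\le KN^{-1/2}$, with $N$ large in terms of $K$. By Theorem 1, $G$ has a frame. Consider any of its arrays, with $k$ columns of size $b$. Lemma 2, with $U=W=T$ equal to this array, gives $bk\ge d^2N/(49K^2)$.

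Let $(i,j)$ attain $D(2)$. Since $D_{ij}(s)\ge D_{ij}(1)$ and $k\le N$, the lower bound in (8) gives

$$KN^{-1/2}\ge cb^{-3/2}\min\big\{1,e^{bD_{ij}(1)/2}N^{-1/2}\big\}.$$

Because $b<L$, the minimum cannot equal $1$ for large $N$. Hence $b$ is bounded in terms of $K$ and $\mathscr P$, and so $k\ge\varepsilon N$ for some $\varepsilon=\varepsilon(K,\mathscr P)>0$. This proves (a).

For large $N$ we now have $b^{-1}\log k>I_{ij}(2)$. By (3), $\psi_{ij}(b,k)=e^{bD(2)/2}k^{-1/2}$. A second use of (8) gives $cb^{-3/2}e^{bD(2)/2}\le K$. For large $K$, every column therefore has size at most

$$\beta_+=2\log K/D(2)+C\log\log K.$$

By (7),

$$\log|G|\ge(N/\beta_+)\big(\log(\varepsilon N)-1\big)=(1-o(1))\,\beta_+^{-1}\log N!.$$

In the other direction, (13) gives $\Delta(G_b)\le16b^{1/2}e^{(b+1)D(2)/2}N^{-1/2}$. The coefficient is at most $K$ for some integer $b\ge2\log K/D(2)-C\log\log K$. Since $|G_b|\le(N!)^{1/b}$, this proves (b). ∎

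We end by dropping (M) and returning to the setting of Hannan and Huang.

**Theorem 4.** *Let $m=1$, and suppose that $F_0(E)=0<F_1(E)=\xi$ for some set $E$. Define $\Delta^\circ(G)$ as $\Delta(G)$ was defined, but using only those $\theta,\theta'$ in which each of the values $0$ and $1$ occurs at least $\xi N/8$ times. For large $N$, every subgroup $G$ of $S_N$ other than $S_N$ and $A_N$ satisfies*

$$\Delta^\circ(G)\ge c/\log N.$$

If in addition $F_0\not\perp F_1$, Theorem 1 of Hannan and Huang gives $\Delta^\circ(S_N)=O(N^{-1/2})$. The same holds for $A_N$: for $N\ge3$ every $\theta$ is fixed by a transposition, so $F_\theta^{A_N}=F_\theta^{S_N}$.

**Proof.** The measures $\tilde F_0=\frac34F_0+\frac14F_1$ and $\tilde F_1=\frac14F_0+\frac34F_1$ are distinct and satisfy (M). Let $\tilde\Delta$, $L$ and the notion of frame refer to this pair. Since $\|F_0-F_1\|\ge\|\tilde F_0-\tilde F_1\|$, statement (H) also holds with this $L$ for the original pair.

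Take two products of the $\tilde F_i$ that differ in one factor. They are mixtures of $F_\theta$ and $F_{\theta'}$, where $\theta$ and $\theta'$ can be coupled to differ in at most one coordinate. By Hoeffding's inequality, both values occur at least $N/8$ times in both strings, except with probability at most $4e^{-N/32}$. Therefore

$$\tilde\Delta(G)\le\Delta^\circ(G)+4e^{-N/32}.\tag{14}$$

If $G$ has no frame, the result follows from Theorem 1. Suppose then that $G$ has a frame. There are three cases.

*At least two arrays.* Choose an array $U$ with $|U|\le N/2$. Let $\theta$ vanish on $U$ and have $\lfloor|V|/2\rfloor$ ones in every other array $V$. Obtain $\theta'$ by changing one coordinate of $U$. Both strings meet the multiplicity requirement. The expected average of $h_{10}$ on $gU$ is smaller by more than $\frac14$ than on any other translate of $U$, so (H) recovers $gU$. The event that some observation on $gU$ falls in $E$ has probability $0$ under $gF_\theta$ and $\xi$ under $gF_{\theta'}$. Thus $\Delta^\circ(G)\ge\xi-4N^{-2}$.

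*One array, with columns of size $b\ge2$.* Put $a=\lceil\xi b/2\rceil$, so that $a\le2b/3$. Let $\theta$ have $a$ ones in each column, and obtain $\theta'$ by filling one column with ones. These strings, and all strings between them, meet the multiplicity requirement. The event that some column has more than $a$ observations in $E$ is $G$-invariant. Its probability is $0$ under $F_\theta$ and $\Pr\{\mathrm{Bin}(b,\xi)>a\}$ under $F_{\theta'}$. The latter is positive for each $b\ge2$ and tends to $1$ as $b\to\infty$, so it is at least $c$. Since $\theta$ and $\theta'$ differ in fewer than $L$ coordinates, $\Delta^\circ(G)\ge c/L$.

*One array, with columns of size $1$.* Then (iii) says that $G\supset A_N$, which was excluded. ∎

**Remark 2.** Inequality (14) holds for any two distinct measures when the multiplicities are required to be at least $N/8$. The lower bounds of Theorems 2 and 3 therefore persist under this restriction and without (M), provided that the divergences are computed for $\tilde F_0,\tilde F_1$.

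## References

Babai, L. (2016). Graph isomorphism in quasipolynomial time. arXiv:1512.03547v2. Extended abstract in *Proc. 48th ACM Symp. Theory of Computing* 684–697.

Babai, L. and Pyber, L. (1994). Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory Ser. A* **66** 160–168.

Balle, B., Bell, J. and Gascón, A. (2023). Amplification by shuffling without shuffling. arXiv:2305.10867.

Dixon, J. D. and Mortimer, B. (1996). *Permutation Groups.* Springer, New York.

Duyan, H., Halasi, Z. and Maróti, A. (2018). A proof of Pyber's base size conjecture. *Adv. Math.* **331** 720–747.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *Proc. 62nd IEEE Symp. Foundations of Computer Science.*

Ghazi, B., Kumar, R., Manurangsi, P., Nelson, J. and Zhou, S. (2023). Differentially private aggregation via imperfect shuffling. arXiv:2308.14733.

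Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39** 752–772.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hannan, J. and Huang, J. S. (1972). A stability of symmetrization of product measures with few distinct factors. *Ann. Math. Statist.* **43** 308–319.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* **26** 37–51.

Maróti, A. (2002). On the orders of primitive groups. *J. Algebra* **258** 631–640.

Scott, L. L. (1980). Representations in characteristic $p$. *Proc. Sympos. Pure Math.* **37** 319–331.

Shomorony, I. and Heckel, R. (2019). Capacity results for the noisy shuffling channel. arXiv:1902.10832.

Takagi, S. and Liew, S. P. (2026). Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

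von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Yagli, S. and Cuff, P. (2019). Exact exponent for soft covering. *IEEE Trans. Inform. Theory* **65** 6234–6262.
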